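\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\dist}{dist}
\newcommand{\hB}{\widehat B}
\newcommand{\hC}{\widehat C}
\newcommand{\hM}{\widehat M}
\newcommand{\tR}{\widetilde R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A lower bound for solving ill-conditioned linear systems through well-conditioned ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a symmetric system $Ax=b$ with spectrum in $[1,\kappa]$, the rational Arnoldi method of Brezinski, Novati and Redivo-Zaglia uses shifted systems of condition number at most $\sqrt\kappa$ and converges with factor $(\kappa^{1/4}-1)/(\kappa^{1/4}+1)$. It is shown that, in the worst case over matrices of large order, no regularization with the same conditioning gives a better factor. The bound covers all adaptive, possibly randomized, methods that access $A$ only by solving systems with matrix $BAC+M$, one right hand side at a time, with arbitrary real $B$, $C$, $M$. A step of condition number $K<\kappa$ is worth the factor $(\sqrt\kappa-\sqrt K)/(\sqrt\kappa+\sqrt K)$, and this determines the minimax relative error within a factor of two. For nonsymmetric matrices with symmetric part at least $I$ and norm at most $\kappa$, and for $C=I$ and $1<K<\kappa$, the best factor is shown to lie between $(\kappa-K)/(\kappa+K)$ and $(\kappa-K)/(\kappa+K-2)$.
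\end{abstract}

\section{Introduction}

We are concerned with methods that replace an ill-conditioned system
\begin{equation}
Ax=b,\qquad A\in\mathbb R^{N\times N},\label{sys}
\end{equation}
by a sequence of better conditioned ones. Unless otherwise stated, $A$ is symmetric with spectrum $\sigma(A)\subset[1,\kappa]$, norms are Euclidean, and $\cond(L)=\|L\|\,\|L^{-1}\|$.

The rational Arnoldi (RA) method of Brezinski, Novati and Redivo-Zaglia \cite{BNR} approximates $x$ in the Krylov subspaces generated by $(A+\lambda I)^{-1}$ and $b$. With the recommended shift $\lambda=\sqrt\kappa$, the inner systems have condition number at most $\sqrt\kappa$ and the asymptotic convergence factor is
\begin{equation}
\frac{\kappa^{1/4}-1}{\kappa^{1/4}+1}.\label{rate}
\end{equation}
The same paper introduces a variant, RAT, built on the Tikhonov matrix $A^TA+\lambda H^TH$. One may then ask what can be gained by changing the regularization. For instance, a method could use what it has learned about $A$ to design a new regularization matrix and a new preconditioner at every step. Can it beat (\ref{rate}) without making the inner systems worse conditioned?

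The recovery of $x$ from shifted systems goes back to Riley \cite{Ri}. Several shifts are combined by extrapolation in \cite{BRRS,HCO}, and further rational Krylov methods are studied in \cite{NRR,Ki}. Lower bounds are mostly known for methods based on matrix-vector products. The deterministic theory is classical \cite{Ne}. For randomized methods, following \cite{BHSW,Ch}, it is proved in \cite{DEM,Sh} that accuracy $\mathrm{tol}$ requires a number of products of order $\sqrt\kappa\log(1/\mathrm{tol})$; nonsymmetric spectra are treated in \cite{CEMMU}. These are the closest results that we know of. They apply to one fixed shift, because a solve with $A+\lambda I$ amounts to a product with $A(A+\lambda I)^{-1}$. They do not cover a general matrix $A+M$, which is not a function of $A$ and destroys the rotational invariance on which the proofs rely.

Here we allow inner systems of any order with matrix $B_kAC_k+M_k$, where $B_k$, $C_k$ and $M_k$ are arbitrary functions of the earlier results. If their condition numbers are bounded by $K_1,\dots,K_m<\kappa$, we prove that the smallest relative error that can be guaranteed in all dimensions lies between $\Theta$ and $2\Theta$, where
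\begin{equation}
\Theta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\,\prod_{k=1}^m\frac{\sqrt\kappa-\sqrt{K_k}}{\sqrt\kappa+\sqrt{K_k}}.\label{Theta}
\end{equation}
It follows that the convergence factor of RA is optimal for every value of the shift. We also treat nonsymmetric matrices with $A+A^T\succeq2I$ and $\|A\|\le\kappa$, for methods with $C_k=I$. There, inner systems of condition number $\sqrt\kappa$ lead to a number of steps of order $\kappa^{1/2}$ instead of $\kappa^{1/4}$, and a relaxed form of Riley's iteration is nearly optimal.

The hard matrix is a shifted Gaussian one. That a block of such a matrix stays hidden from an adaptive method is an idea from \cite{SER,BHSW}. In our setting the block is no longer Gaussian: it acquires a determinantal weight, as in the Kac--Rice formula \cite{AW}. We handle it by integration by parts, a standard device for random matrices \cite{PS}. The guiding principle is subordination in free probability \cite{Bi}, by which a matrix added to a large random one acts on its resolvent like a scalar shift. No result of that theory is needed in the proofs.

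Section \ref{s2} defines the class of methods. Section \ref{s3} finds the distribution of the matrix given the results of a method, and Section \ref{s4} derives the lower bound. Section \ref{s5} gives the matching upper bound and the consequences for RA and RAT. Section \ref{s6} deals with nonsymmetric matrices.

\section{The class of methods}\label{s2}

A \emph{method with $m$ steps} is given $b$, but not $A$. At step $k$ it chooses an order $p$ and
\[
B_k\in\mathbb R^{p\times N},\quad C_k\in\mathbb R^{N\times p},\quad M_k\in\mathbb R^{p\times p},\quad v_k\in\mathbb R^p,
\]
and it receives the \emph{answer}
\begin{equation}
(u_k,\;AC_ku_k),\qquad\text{where}\quad L_ku_k=v_k,\quad L_k=B_kAC_k+M_k.\label{step}
\end{equation}
If $L_k$ is singular, the answer is zero and $\cond(L_k)=\infty$. After $m$ steps the method returns a vector $\widetilde x$. All choices, including $\widetilde x$, are Borel functions of $b$, of the earlier answers and of an independent random seed. Arithmetic is exact and its amount is unlimited.

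The choice $B_k=C_k=I$ gives an arbitrary additive regularization, and $M_k=\lambda I$ then gives RA and Riley's method. Other square $B_k$ and $C_k$ act as preconditioners. With $B_k=C_k^T$ and $M_k=0$ we obtain a Galerkin correction on any subspace. With $B_k=0$ and $C_k=M_k=I$ we obtain the product $Av_k$, with condition number $1$. The matrix $L_k$ need not be symmetric or definite.

\begin{remark}
It is essential that $A$ occurs only once in $L_k$. The block system $y_1=b$, $y_{j+1}-\alpha Ay_j=0$ has condition number close to $1$ for small $\alpha$, and it delivers a whole Krylov subspace. Preconditioners computed from the entries of $A$ must be excluded too, since $B_1=A^{-1}$ solves (\ref{sys}) at once.
\end{remark}

For $1\le K\le\kappa$ we shall use the notation
\begin{equation}
r_K=\frac{\sqrt K-1}{\sqrt K+1},\quad \beta(s,t)=\frac{s-t}{1-st},\quad
\rho(K)=\beta(r_\kappa,r_K)=\frac{\sqrt\kappa-\sqrt K}{\sqrt\kappa+\sqrt K},\label{rho}
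\end{equation}
and we set $\rho(K)=0$ for $K>\kappa$. The Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$, and $t_+=\max(t,0)$.

\section{A-posteriori distribution of the matrix}\label{s3}

Fix $\kappa>1$, $m\ge1$ and $0<\delta<\min(1/2,r_\kappa)$. Let
\[
\eps=\frac{\delta}{c_1m\kappa^2},\qquad \eta=\frac{\eps^2}{3},\qquad s=r_\kappa-\eps,\qquad N\ge(m\kappa/\delta)^{c_0},
\]
where first $c_1$ and then $c_0$ are taken as sufficiently large absolute constants. Let $G$ be a random symmetric matrix of order $N$ with density proportional to $\exp(-N\|G\|_F^2/4)$. By \cite[Theorem II.11]{DS},
\begin{equation}
\mathbb P(\|G\|>2+\eta)\le2e^{-N\eta^2/4}.\label{norm}
\end{equation}
We take
\[
A=\frac{G+z_0I}{z_0-2-\eta},\qquad z_0=s+\frac1s.
\]
On $(0,1)$ the derivative of $\log(t+1/t)$ is at most $-(1-t)$, so that
\[
z_0\ge e^{\eps^2/2}\Big(r_\kappa+\frac1{r_\kappa}\Big)\ge(2+\eta)\frac{\kappa+1}{\kappa-1}.
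\]
Hence $\sigma(A)\subset[1,\kappa]$ whenever $\|G\|\le2+\eta$.

Fix $b$, a method and its seed. We append a step $m+1$ that computes $A\widetilde x$, with $L_{m+1}=I$. After renaming $B_k$ and $M_k$ we may write $L_k=B_kGC_k+M_k$ and regard $(u_k,GC_ku_k)$ as the answer. Let
\[
Y_k=\mathrm{span}\{C_1u_1,\dots,C_ku_k\},\qquad Y_0=\{0\},
\]
so that $\widetilde x\in Y_{m+1}$.

Suppose that the first $k-1$ answers are given. Let the columns of $U\in\mathbb R^{N\times n}$ be an orthonormal basis of $Y_{k-1}^\perp$, where $N-m\le n\le N$. Since $G$ is known on $Y_{k-1}$, we have
\[
G=G_0+UXU^T,\qquad X=U^TGU,
\]
with $G_0$ known. We regard $G$, $x$ and $L_1,\dots,L_k$ as functions of $X$. In particular
\[
L:=L_k=\hB X\hC+\hM,\qquad \hB=B_kU,\qquad \hC=U^TC_k,\qquad u:=L^{-1}v_k,
\]
with $\hM$ known.

Two kinds of step have an answer that is known in advance. In the first, $\det L$ vanishes identically. In the second, $\hC u=0$ for some $X$ with $\det L\ne0$, and then the same $u$ solves the system for all $X$. We replace such steps by the \emph{trivial} step $p=1$, $B_k=0$, $C_k=0$, $M_k=1$, and call the other steps \emph{proper}. This does not increase any condition number. Almost surely it does not change the output, since the next result shows, step by step, that $X$ has a density.

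\begin{proposition}\label{law}
Given the first $k-1$ answers, $X$ has a density on the symmetric matrices of order $n$ proportional to
\begin{equation}
e^{-N\|X\|_F^2/4}\,|D(X)|,\qquad D=\prod_{j<k}\det L_j.\label{dens}
\end{equation}
\end{proposition}

\begin{proof}
The claim holds for $k=1$, and a trivial step changes nothing. Assume it for $k$ and let step $k$ be proper. Its answer is equivalent to the pair $(u,w)$ with $w=X\hC u$. This pair lies in the affine space
\[
\mathcal S=\{(u,w):\hM u+\hB w=v_k\},
\]
which has dimension $n$ because $[\hM\ \ \hB]$ has rank $p$. On $\mathcal S_0=\ker[\hM\ \ \hB]$ define $T_X(\dot u,\dot w)=\dot w-X\hC\dot u\in\mathbb R^n$. The matrix
\[
\begin{pmatrix}\hM&\hB\\-X\hC&I\end{pmatrix}
\]
has determinant $\det L$, and it is block triangular when its domain is split as $\mathcal S_0^\perp\oplus\mathcal S_0$. Hence $|\det T_X|$ is a constant positive multiple of $|\det L|$.

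Differentiating $w=X\hC u$, we see that the derivative of $X\mapsto(u,w)$ is $E\mapsto T_X^{-1}E\hC u$. The map $E\mapsto E\hC u$ is onto $\mathbb R^n$ and depends only on $u$. Thus $X\mapsto(u,w)$ is a submersion from $\{\det L\neq0\}$ to $\mathcal S$, with normal Jacobian $J(u)/|\det L|$ for some $J(u)>0$. By the coarea formula, the conditional density on a fibre is proportional to the original density divided by this Jacobian, that is, to (\ref{dens}) times $|\det L|$.

Up to a null set, the fibre is the affine space $\{X:X\hC u=w\}$. It is parametrized isometrically by the compression of $X$ to $(\hC u)^\perp$, whose squared Frobenius norm differs from $\|X\|_F^2$ by a constant. This is the claim for $k+1$.
\end{proof}

To pass from a bound on $\cond(L)$ to a bound on $\|L^{-1}\|$, we must exclude that $\hM$ nearly cancels $\hB X\hC$. The relevant scale is
\[
\nu_k=\|\hB\|\,\|\hC\|_F/\sqrt N.
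\]

\begin{proposition}\label{small}
For $t>0$ we have $\mathbb P(\|L_k\|<t\nu_k)\le10^3kt$.
\end{proposition}

\begin{proof}
We condition on the first $k-1$ answers and assume $\nu_k>0$. We first show that, for unit vectors $f$ and $g$, the density of $\sqrt Nf^TXg$ is at most $3k$. Let $E$ be $fg^T+gf^T$ divided by its Frobenius norm, and let $y=\sqrt N\tr(X^TE)$. Then $\sqrt Nf^TXg=\alpha y$ with $\alpha\ge1/\sqrt2$. Fix the component of $X$ orthogonal to $E$. Since $E$ has rank at most two, (\ref{dens}) shows that $y$ has density $|h|$, where $h(y)$ is $e^{-y^2/4}$ times a polynomial of degree at most $2k-2$. Hence $h$ is a combination of $2k-1$ orthonormal Hermite functions. These are bounded by $1$ (Cram\'er's inequality \cite[22.14.17]{AS}), so the coefficients are bounded by $\int|h|=1$. Thus $|h|\le2k$, which gives the bound $3k$.

Choose unit vectors $e$ and $f$ with $\hB^Te=\|\hB\|f$, and let $\zeta$ be an independent standard Gaussian vector in $\mathbb R^p$. Consider the event
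\[
\|\hC\zeta\|^2\ge\tfrac12\|\hC\|_F^2\quad\text{and}\quad|e^TL\zeta|\le5t\nu_k.
\]
Since $e^TL\zeta=\|\hB\|f^TX\hC\zeta+e^T\hM\zeta$, its probability for fixed $\zeta$ is at most $30\sqrt2\,kt$. For fixed $X$ with $\|L\|<t\nu_k$, its probability is at least $1/12-1/25$, by the Paley--Zygmund and Chebyshev inequalities. Fubini's theorem gives the result.
\end{proof}

\section{Error analysis}\label{s4}

We write $\alpha\lesssim\alpha'$ if $|\alpha|\le\eps^{-c}\alpha'$ for an absolute constant $c$, and $\alpha\approx\alpha'$ if $\alpha-\alpha'\lesssim N^{-1/4}$. Each step is analyzed separately, through a bounded number of such relations. Therefore, for $c_0$ large, all their errors are below any prescribed fixed power of $\eps$. We put $\tau(F)=N^{-1}\tr F$; for the identity of order $n$ we have $\tau(I)\approx1$.

We condition on the first $k-1$ answers and assume that step $k$ is proper. Consider the event $\mathcal E_k$ and the compact set $\Omega$ of matrices $X$ defined by
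\begin{align*}
\mathcal E_k:&\quad\|G\|\le2+\eta,\quad\ \ \sigma_{\min}(L_j)\ge2\eta\nu_j\quad(j\le k),\\
\Omega:&\quad\|G\|\le2+2\eta,\quad\sigma_{\min}(L_j)\ge\eta\nu_j\quad\ \,(j\le k).
\end{align*}
If $\nu_j=0$, then $L_j$ is constant and invertible. Let $\partial_E$ denote the derivative with respect to $X$ in the symmetric direction $E$. Since the spaces $Y_j$ increase, $\partial_EL_j=\hB_jE_j\hC_j$, where $\hB_j,\hC_j$ are the matrices of step $j$ and $E_j$ has the same nonzero singular values as $E$. On $\Omega$ we have
\begin{equation}
\|\hC_jL_j^{-1}\hB_j\|_F\le\sqrt N/\eta,\qquad\text{hence}\qquad\partial_E\log|D|\lesssim\sqrt N\|E\|_*.\label{score}
\end{equation}

We call a matrix function $F$, smooth near $\Omega$, \emph{tame} if on $\Omega$
\[
\|F\|_*\lesssim1,\qquad\|\partial_EF\|_*\lesssim\sqrt N\|E\|.
\]
The letter $\gamma$ stands for any linear form in $E$, depending on $X$, with $\gamma(E)\lesssim\sqrt N\|E\|$ on $\Omega$. The next result says that the weight $|D|$ is too weak to disturb Gaussian integration by parts.

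\begin{proposition}\label{loop}
Let $F$ be tame, and suppose that
\[
\partial_EF=\sum\nolimits_lP_lEP_l'+\gamma(E)F
\]
with at most three terms in the sum. Suppose that in each pair $P_l,P_l'$ one factor is tame, while the other has norm $\lesssim\sqrt N$ and is tame after division by $N$. Then on $\mathcal E_k$, outside an event of probability at most $\eta$,
\[
\tr(XF)\approx\theta:=\frac1N\sum\nolimits_l\tr P_l\,\tr P_l'.
\]
\end{proposition}

\begin{proof}
Let $E_{ij}=e_ie_j^T+e_je_i^T$, $W=F+F^T$ and $\Delta=N^{-1}\sum_{i,j}(\partial_{E_{ij}}F)_{ji}$. A direct computation gives
\[
\Delta-\theta=\frac1N\sum\nolimits_l\tr(P_l^TP_l')+\frac{\gamma(W)}N\lesssim N^{-1/2}.
\]
The function $\xi=\tr(XF)-\theta$ is a sum of products of traces of tame functions. Hence $\xi\lesssim1$ and $\partial_E\xi\lesssim\sqrt N\|E\|$. Define
\[
\psi=\Big(\min\Big\{1,\ \frac{2+2\eta-\|G\|}{\eta},\ \min_{j\le k,\ \nu_j>0}\frac{\sigma_{\min}(L_j)}{\eta\nu_j}-1\Big\}\Big)_+.
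\]
It equals $1$ on $\mathcal E_k$, vanishes outside $\Omega$, and has Lipschitz constant at most $\sqrt N/\eta$ for the operator norm. The product of $\psi\xi F_{ji}$ with (\ref{dens}) is Lipschitz and compactly supported, so its derivative in the direction $E_{ij}$ has integral zero. Summing over $i$ and $j$ we find
\[
\mathbb E\big[\psi\xi\,(\tr(XF)-\Delta)\big]=\frac1N\,\mathbb E\big[\partial_W(\psi\xi)+\psi\xi\,\partial_W\log|D|\big].
\]
Since $\|W\|_*\lesssim1$, the right hand side is $\lesssim N^{-1/2}$ by (\ref{score}). Thus $\mathbb E[\psi\xi^2]\lesssim N^{-1/2}$, and Markov's inequality concludes the proof.
\end{proof}

If $U^Tx=0$ for one $X\in\Omega$, then $x\in Y_{k-1}$ for all of them, and we shall need nothing about step $k$. Otherwise define
\[
a=\frac{\hC u}{\|\hC u\|},\quad R=\hC L^{-1}\hB,\qquad
a_*=\frac{U^Tx}{\|U^Tx\|},\quad R_*=U^T(G+z_0I)^{-1}U.
\]
If $\varphi$ is the angle between $a$ and $a_*$, then
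\begin{equation}
\dist(x,Y_k)=\dist(x,Y_{k-1})\sin\varphi.\label{dist}
\end{equation}
We shall bound both $\sin\varphi$ and $\cond(L)$ from below in terms of the single number $\chi=\tau(R)$. Heuristically, the step acts like a solve with $G+(\chi+1/\chi)I$.

Let $\mu_1=1-\eps$ and $\mu_2=1-2\eps$. For $\mu\in\{s,\pm\mu_1,\pm\mu_2\}$ put
\[
z=\mu+1/\mu,\qquad Q=Q_\mu=(X+zI)^{-1}.
\]
Since $|z|\ge2+3\eta$, we have $\|Q\|,\|R_*\|\le1/\eta$ on $\Omega$. Each $\tR\in\{R,R^T,R_*,Q\}$ therefore satisfies
\[
\partial_E\tR=-\tR E\tR,\qquad\|\tR\|\le\|\tR\|_F\le\sqrt N/\eta,
\]
so that $\tR/N$ is tame. When $\hB\ne0$ we also put
\[
V=L^{-1}\hB,\qquad S=V^TV/\|V\|_F^2,\qquad S_0=\hB^T\hB/\|\hB\|_F^2.
\]
Let each of $(a_1,R_1)$ and $(a_2,R_2)$ be either $(a,R)$ or $(a_*,R_*)$, and let $\chi_i=\tau(R_i)$. From $\partial_EV=-VER$, $\partial_E(\hC u)=-RE\hC u$ and $\partial_E(U^Tx)=-R_*EU^Tx$ we get
\begin{align*}
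\partial_ES&=-R^TES-SER+2\tr(SER)\,S,\\
\partial_Ea_i&=-R_iEa_i+(a_i^TR_iEa_i)\,a_i.
\end{align*}
Hence $S$ and $a_1a_2^T$ are tame. Multiplication by $X$ or $Q$ preserves tameness, so Proposition \ref{loop} applies to the following functions:
\[
\begin{array}{l|l}
F&\partial_EF\\ \hline
\tR/N&-\tR EF\rule{0pt}{2.8ex}\\
Q\tR/N&-QEF-FE\tR\\
QS&-QEF-(QR^T)ES-FER+\gamma(E)F\\
a_1a_2^T&-R_1EF-FER_2^T+\gamma(E)F\\
Xa_1a_2^T&Ea_1a_2^T-(XR_1)Ea_1a_2^T-FER_2^T+\gamma(E)F
\end{array}
\]
In the same order, it yields
\begin{align}
\tau(X\tR)&\approx-\tau(\tR)^2,\label{l1}\\
\tau(XQ\tR)&\approx-(\tau(Q)+\tau(\tR))\,\tau(Q\tR),\label{l2}\\
\tr(XQS)&\approx-(\tau(Q)+\chi)\tr(QS)-\tau(QR^T),\label{l3}\\
\langle Xa_1,a_2\rangle&\approx-(\chi_1+\chi_2)\langle a_1,a_2\rangle,\label{l4}\\
\langle X^2a_1,a_2\rangle&\approx(1-\tau(XR_1))\langle a_1,a_2\rangle-\chi_2\langle Xa_1,a_2\rangle.\label{l5}
\end{align}
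Relation (\ref{l3}) also holds for the constant matrix $S_0$, with $R$ and $\chi$ replaced by $0$. Let $\mathcal G_k$ be the part of $\mathcal E_k$ on which all these relations hold. Then $\mathbb P(\mathcal E_k\setminus\mathcal G_k)\le c\eta$, where the absolute constant $c$ is their number. What remains is algebra.

\begin{proposition}\label{angle}
On $\mathcal G_k$ we have $\tau(Q_\mu)\approx\mu$, $|\chi|\le1+\eps/2$ and
\[
\sin\varphi\ge\beta(s,\chi)-\eps.
\]
\end{proposition}

\begin{proof}
Let $q=\tau(Q)$. Since $XQ=I-zQ$, relations (\ref{l1}) and (\ref{l2}) with $\tR=Q$ read
\[
(q-\mu)(q-1/\mu)\approx0,\qquad q\approx(z-2q)\,\tau(Q^2).
\]
As $|1/\mu-\mu|\ge\eps$, either $q\approx\mu$ or $q\approx1/\mu$. The latter would give $1+(1-\mu^2)\tau(Q^2)\approx0$, which is impossible. Hence $q\approx\mu$. Moreover,
\[
I-Q_s^{-1}R_*=U^T(G+z_0I)(I-UU^T)(G+z_0I)^{-1}U
\]
has rank at most $m$. So has $Q_s-R_*$, and therefore $\tau(R_*)\approx s$.

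From (\ref{l1}), (\ref{l4}) and (\ref{l5}),
\[
\langle Xa_1,Xa_2\rangle\approx(1+\chi_1^2+\chi_1\chi_2+\chi_2^2)\langle a_1,a_2\rangle.
\]
Set $h_i=(1+\chi_i^2)a_i+\chi_iXa_i$. Expanding the inner product, we obtain
\begin{equation}
\langle h_1,h_2\rangle\approx(1-\chi_1\chi_2)\langle a_1,a_2\rangle.\label{hh}
\end{equation}
In particular $\|h_i\|^2\approx1-\chi_i^2$, which gives $|\chi|\le1+\eps/2$ and $1-s\chi\ge\eps/2$. Taking $a_1=a$ and $a_2=a_*$, the Cauchy--Schwarz inequality shows that
\[
(1-s\chi)^2\cos^2\varphi\le(1-s^2)(1-\chi^2)=(1-s\chi)^2-(s-\chi)^2
\]
up to an error $\approx0$. The bound on $\sin\varphi$ follows.
\end{proof}

\begin{proposition}\label{chi}
On $\mathcal G_k$, if $K=\cond(L)\le\kappa$, then $\chi\le r_K+3\eps$.
\end{proposition}

\begin{proof}
We may assume $\chi>0$, so that $\hB\neq0$. Using $XQ=I-zQ$ and $\tau(Q)\approx\mu$, relations (\ref{l2}) and (\ref{l3}) become
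\[
(1/\mu-\chi)\,\tau(QR^T)\approx\chi,\qquad(1/\mu-\chi)\tr(QS)\approx1+\tau(QR^T).
\]
Since $1-|\mu\chi|\ge\eps/2$, it follows that
\begin{equation}
\tr(Q_\mu S)\approx\frac{\mu}{(1-\mu\chi)^2},\qquad\tr(Q_\mu S_0)\approx\mu.\label{QS}
\end{equation}
Now $V^TV=\hB^T(LL^T)^{-1}\hB$, so $\alpha S_0\preceq S\preceq\alpha K^2S_0$ for some $\alpha>0$. For any Hermitian positive definite $\Phi_+$ and $\Phi_-$ this implies
\begin{equation}
\tr(\Phi_+S)\tr(\Phi_-S_0)\le K^2\tr(\Phi_-S)\tr(\Phi_+S_0).\label{test}
\end{equation}
We take the positive definite matrices $\Phi_\pm=\pm(Q_{\pm\mu_1}-Q_{\pm\mu_2})$. By (\ref{QS}),
\[
\tr(\Phi_\pm S_0)\approx\eps,\qquad\tr(\Phi_\pm S)\approx\int_{\mu_2}^{\mu_1}\frac{1\pm t\chi}{(1\mp t\chi)^3}\,dt.
\]
The integrand increases with $t$ for the upper sign and decreases for the lower one. With $\bar\chi=\mu_2\chi$, inequality (\ref{test}) thus gives
\[
\Big(\frac{1+\bar\chi}{1-\bar\chi}\Big)^4\le K^2
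\]
up to an error $\approx0$. Hence $\bar\chi\le r_K+\eps/2$, and $\chi=\bar\chi+2\eps\chi\le r_K+3\eps$.
\end{proof}

Putting the steps together, we reach the main result. The condition numbers in it are those that actually occur in the run, so a method may distribute them adaptively.

\begin{theorem}\label{main}
There is an absolute constant $c_0$ with the following property. Let $\kappa>1$, $m\ge1$, $0<\delta<1/2$ and $N\ge(m\kappa/\delta)^{c_0}$. There is a random symmetric matrix $A$ of order $N$, with $\sigma(A)\subset[1,\kappa]$, such that for every $b$ and every method with $m$ steps, with probability at least $1-\delta$,
\begin{equation}
\|x-\widetilde x\|\ge\|x\|\prod_{k=0}^m\big(\rho(K_k)-\delta\big)_+,\label{lb}
\end{equation}
where $K_0=1$ and $K_k=\cond(L_k)$ for $k\ge1$.
\end{theorem}

\begin{proof}
If $r_\kappa\le\delta$, the right hand side is zero and we take $A=I$. Otherwise we use the matrix of Section \ref{s3}. We discard the event $\|G\|>2+\eta$ and, for $k\le m+1$, the events $\|L_k\|<2\eta\kappa\nu_k$ and $\mathcal E_k\setminus\mathcal G_k$, the latter whenever $\mathcal G_k$ has been defined. By (\ref{norm}) and Proposition \ref{small}, their total probability is at most
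\[
2e^{-N\eta^2/4}+2\cdot10^3(m+1)^2\kappa\eta+c(m+1)\eta\le\delta.
\]
Consider a remaining outcome. If some $K_k\ge\kappa$, then (\ref{lb}) is obvious. If not, $\sigma_{\min}(L_k)\ge\|L_k\|/\kappa\ge2\eta\nu_k$ for all $k$, and every $\mathcal E_k$ holds. We claim that
\begin{equation}
\dist(x,Y_k)\ge(\rho(K_k)-\delta)_+\dist(x,Y_{k-1}),\qquad1\le k\le m+1.\label{one}
\end{equation}
This is clear if the step is trivial or $x\in Y_{k-1}$. Otherwise $\mathcal G_k$ holds. Since $1-r_\kappa\ge1/(2\kappa)$, we have $r_{K_k}+3\eps\le1$, and both partial derivatives of $\beta$ are bounded by $4\kappa^2$ on $[0,r_\kappa]\times[0,1]$. As $\beta$ decreases in its second argument, Propositions \ref{angle} and \ref{chi} give
\[
\sin\varphi\ge\beta(r_\kappa-\eps,\,r_{K_k}+3\eps)-\eps\ge\rho(K_k)-17\kappa^2\eps,
\]
and (\ref{one}) follows from (\ref{dist}). Multiplying the inequalities (\ref{one}), and recalling that $K_{m+1}=1$ and $\widetilde x\in Y_{m+1}$, we obtain (\ref{lb}).

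Finally we average over the seed and condition $G$ on $\|G\|\le2+\eta$. This can only increase the probability of the outcomes that we kept.
\end{proof}

\section{The choice of the regularization}\label{s5}

Let now $K_0=1$ and let $K_1,\dots,K_m\in[1,\kappa)$ be prescribed. We say that an error $e$ \emph{can be guaranteed} if for every $N$ there is a method with $m$ steps such that, for every symmetric $A$ with $\sigma(A)\subset[1,\kappa]$ and every $b$, with probability at least $1/2$,
\[
\cond(L_k)\le K_k\quad(1\le k\le m)\qquad\text{and}\qquad\|x-\widetilde x\|\le e\|x\|.
\]
Let $e^*$ be the infimum of these errors. An upper bound comes from the classical rational functions of Chebyshev and Markov \cite{Ac}.

\begin{theorem}\label{minimax}
With $\Theta$ as in (\ref{Theta}),
\[
\Theta\le e^*\le\frac{2\Theta}{1+\Theta^2}.
\]
The upper bound is achieved by a deterministic method that uses only scalar shifts and products with $A$.
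\end{theorem}

\begin{proof}
Suppose that $e$ can be guaranteed, and run the method on the matrix of Theorem \ref{main} with some $b\ne0$. Since $\delta<1/2$, there is an outcome in which both the guarantee and (\ref{lb}) hold. As $\rho$ is nonincreasing, letting $\delta\to0$ gives $e\ge\Theta$.

For the upper bound let $\ell_k$ be the affine function with $\ell_k(1)=1$ and $\ell_k(\kappa)=K_k$, and let $\ell=\ell_1\cdots\ell_m$. Take $L_k=\ell_k(A)$, $C_k=I$, $v_1=b$ and $v_{k+1}=Au_k$. Since $\ell_k(0)>0$, the polynomials $t^k\prod_{j>k}\ell_j(t)$, $0\le k\le m$, are linearly independent. Hence $v_1,\dots,v_{m+1}$ span all vectors $q(A)\ell(A)^{-1}b$ with $\deg q\le m$.

Substitute $t=(\kappa+1)/2-(\kappa-1)(\mu+1/\mu)/4$. Then $[1,\kappa]$ corresponds to $|\mu|=1$, the point $t=0$ corresponds to $\mu=r_\kappa$, and $\ell_k(t)$ is a multiple of $(1-r_{K_k}\mu)(1-r_{K_k}/\mu)$. Put
\[
\mathcal B(\mu)=\prod_{k=0}^m\beta(\mu,r_{K_k}),\qquad g(t)=\frac{\mathcal B(\mu)+\mathcal B(1/\mu)}{\Theta+1/\Theta}.
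\]
The product $g\ell$ is a polynomial in $t$ of degree at most $m+1$. Moreover $g(0)=1$, and $|g|\le2\Theta/(1+\Theta^2)$ on $[1,\kappa]$. Therefore $\widetilde x=(I-g(A))A^{-1}b$ is a fixed combination of $v_1,\dots,v_{m+1}$, and its error is $g(A)x$.
\end{proof}

Consider RA with a shift $\lambda>0$. Its inner condition number is at most $K=(\kappa+\lambda)/(1+\lambda)$. In \cite[Section 3]{BNR} its error is bounded by a constant times $(m+1)\widehat r^{\,-m}\|b\|$, where $\widehat r>1$ is defined by
\[
\frac12\Big(\widehat r+\frac1{\widehat r}\Big)=\frac{2\kappa}{\lambda(\kappa-1)}+\frac{\kappa+1}{\kappa-1}=\frac{\kappa+K}{\kappa-K}.
\]
Thus $1/\widehat r=\rho(K)$. By Theorem \ref{minimax}, no method of Section \ref{s2} with inner condition numbers at most $K$ has a smaller convergence factor valid in all dimensions. For $\lambda=\sqrt\kappa$ this proves that (\ref{rate}) is optimal.

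\begin{remark}
For condition numbers that vary from step to step, a guaranteed error $\mathrm{tol}$ requires
\[
\sum_{k=0}^m\operatorname{artanh}\sqrt{K_k/\kappa}\ \ge\ \frac12\log\frac1{\mathrm{tol}},
\]
and the same inequality with $2/\mathrm{tol}$ in place of $1/\mathrm{tol}$ is sufficient.
\end{remark}

\begin{remark}
The RAT method uses the data only through $A^Tb$ and through systems with matrix $A^TA+\lambda H^TH$. It is therefore a method in our sense for the normal equations. Every positive definite system is a system of normal equations, so the lower bound applies to RAT when $\sigma(A^TA)\subset[1,\kappa]$, even if $H$ and $\lambda$ are chosen anew at each step. In this worst-case sense no regularization matrix is faster than $H=I$. The result says nothing against the use of $H$ to encode prior knowledge or to filter noise.
\end{remark}

\section{Extension to nonsymmetric matrices}\label{s6}

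The analysis of \cite{BNR} also covers matrices whose field of values lies in the right half plane, and experiments reported there support the same rule for the shift in the nonsymmetric case. We normalize such matrices by
\begin{equation}
A+A^T\succeq2I,\qquad\|A\|\le\kappa,\label{acc}
\end{equation}
which implies $\cond(A)\le\kappa$. We show that the square roots in (\ref{rho}) are now lost. The result is restricted to steps with $p=N$ and $C_k=I$, which still allow any regularization matrix and any left preconditioner.

\begin{theorem}\label{skew}
For methods with $p=N$ and $C_k=I$ at every step, Theorem \ref{main} holds with a random matrix satisfying $A+A^T=2I$ and $\|A\|\le\kappa$, and with $\rho(K)$ replaced by $(\kappa-K)/(\kappa+K)$ for $K\le\kappa$.
\end{theorem}

\begin{proof}
We follow Sections \ref{s3} and \ref{s4} with $G$, $X$ and $E$ skew-symmetric, and give all the changes. Now
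\[
r_K=\sqrt{\frac{K-1}{K+1}},\qquad s=r_\kappa-\eps,\qquad z_0=\frac1s-s,\qquad A=I+\frac G{z_0}.
\]
Since $z_0\ge(1+\eps)(1/r_\kappa-r_\kappa)=2(1+\eps)/\sqrt{\kappa^2-1}$, we have $\|A\|\le\kappa$ when $\|G\|\le2+\eta$.

\emph{The bound (\ref{norm}).} The norm of $G$ is the maximum of $f^TGg$ over orthonormal pairs. For two such pairs let $T=[f\ g]^T[f'\ g']$. The increment of this process has variance $(2-2\det T)/N$, which is at most $(4-2\tr T)/N$ because $\det(I-T)\ge0$. The latter is the variance of the increment of $(f^T\zeta+g^T\zeta')/\sqrt N$, for independent standard Gaussian vectors $\zeta,\zeta'$. The Sudakov--Fernique inequality gives $\mathbb E\|G\|\le2$, and Gaussian concentration gives (\ref{norm}); see \cite{Ve} for both.

\emph{Proposition \ref{law}.} The map $E\mapsto E\hC u$ is now onto $(\hC u)^\perp$, and $(u,w)$ lies in the zero set of $\phi=w^T\hC u$ on $\mathcal S$. The gradient of $\phi$ is $T_X^T\hC u\ne0$, so this set is a smooth hypersurface near each answer. The restriction of $T_X$ to its tangent space maps onto $(\hC u)^\perp$, with determinant $|\det T_X|\,\|\hC u\|/\|\nabla\phi\|$ in modulus. The last quotient depends only on $(u,w)$. Hence the coarea formula again gives the weight $|\det L|$.

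\emph{Proposition \ref{small}.} The density bound $3k$ holds for orthonormal $f$ and $g$, by using $fg^T-gf^T$. Here $\hC=U^T$, and $f^TX\hC\zeta$ involves only the component of $\hC\zeta$ orthogonal to $f$. Its squared norm is at least $(n-1)/2\ge\|\hC\|_F^2/4$ with probability at least $1/12$. The proposition follows with the constant doubled.

\emph{Proposition \ref{loop}.} With $E_{ij}=e_ie_j^T-e_je_i^T$ and $W=F^T-F$, the same proof gives $\tr(XF)\approx-\theta$. It applies to complex $F$ if $\psi\xi$ is replaced by $\psi\bar\xi$. We now take
\[
z=1/\mu-\mu,\qquad\mu\in\{s,\ \mu_2,\ \mathrm i\mu_1,\ \mathrm i\mu_2\}.
\]
For real $\mu$ we have $Q+Q^T=2zQQ^T\succ0$. For $\mu=\mathrm it$ the matrix $-\mathrm iQ=((t+1/t)I+\mathrm iX)^{-1}$ is Hermitian positive definite. In both cases $\|Q\|\le1/\eta$ on $\Omega$. Since $E^T=-E$, the matrices $R^T$ and $R_2^T$ must be replaced by their negatives, in the list of the $\tR$ and in all derivatives. Thus (\ref{l1})--(\ref{l5}) hold with $R^T$ and $\chi_2$ replaced by $-R^T$ and $-\chi_2$, and with all right hand sides negated.

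\emph{Proposition \ref{angle}.} The equations for $q$ are $(q-\mu)(q+1/\mu)\approx0$ and $q\approx(z+2q)\tau(Q^2)$. For real $\mu$, the case $q\approx-1/\mu$ contradicts $q>0$. For imaginary $\mu$ it gives $(1+\mu^2)\tau(Q^2)\approx1$, which contradicts $\tau(Q^2)<0$. So $q\approx\mu$ and $\tau(R_*)\approx s$ as before. Next,
\begin{align*}
\langle Xa_1,a_2\rangle&\approx(\chi_1-\chi_2)\langle a_1,a_2\rangle,\\
\langle Xa_1,Xa_2\rangle&\approx(1-\chi_1^2+\chi_1\chi_2-\chi_2^2)\langle a_1,a_2\rangle.
\end{align*}
Hence (\ref{hh}) holds for $h_i=(1-\chi_i^2)a_i+\chi_iXa_i$, and the proposition follows unchanged.

\emph{Proposition \ref{chi}.} The two equations become $(1/\mu-\chi)\tau(QR^T)\approx\chi$ and $(1/\mu+\chi)\tr(QS)\approx1+\tau(QR^T)$, whence
\[
\tr(Q_\mu S)\approx\frac{\mu}{1-\mu^2\chi^2},\qquad\tr(Q_\mu S_0)\approx\mu.
\]
In (\ref{test}) take $\Phi_+=(Q_{\mu_2}+Q_{\mu_2}^T)/(2\mu_2)$ and $\Phi_-=-\mathrm i(Q_{\mathrm i\mu_1}-Q_{\mathrm i\mu_2})$. Their traces against $S_0$ are $\approx1$ and $\approx\eps$, while
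\[
\tr(\Phi_+S)\approx\frac1{1-\bar\chi^2},\qquad
\tr(\Phi_-S)\approx\int_{\mu_2}^{\mu_1}\frac{1-t^2\chi^2}{(1+t^2\chi^2)^2}\,dt\le\eps\,\frac{1-\bar\chi^2}{(1+\bar\chi^2)^2}.
\]
Thus $(1+\bar\chi^2)^2/(1-\bar\chi^2)^2\le K^2$ up to an error $\approx0$, and again $\chi\le r_K+3\eps$.

We still have $1-r_\kappa\ge1/(2\kappa)$, so the proof of Theorem \ref{main} gives (\ref{lb}) with $\beta(r_\kappa,r_K)$ in place of $\rho(K)$. Finally, with $d_K=(1+r_K)/(1-r_K)=K+\sqrt{K^2-1}$,
\[
\beta(r_\kappa,r_K)=\frac{d_\kappa-d_K}{d_\kappa+d_K}\ge\frac{\kappa-K}{\kappa+K},
\]
because $d_K/K$ increases with $K$.
\end{proof}

Since $A^T=2I-A$ for this matrix, the theorem remains true if any step may use $A^T$ in place of $A$. The bound is almost attained by Riley's iteration with a relaxation parameter, by the usual estimate for the Cayley transform.

\begin{proposition}\label{riley}
Let $A$ satisfy (\ref{acc}), and let $1<K<\kappa$ and $\lambda=(\kappa-K)/(K-1)$. Then $\cond(A+\lambda I)\le K$, and the iteration
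\[
x_0=0,\qquad x_{k+1}=x_k+\frac{2\lambda+2}{\lambda+2}\,(A+\lambda I)^{-1}(b-Ax_k)
\]
satisfies
\[
\|x-x_m\|\le\Big(\frac{\kappa-K}{\kappa+K-2}\Big)^m\|x\|.
\]
\end{proposition}

\begin{proof}
The condition number is at most $(\kappa+\lambda)/(1+\lambda)=K$. With $T=A-I$, each step multiplies the error by
\[
\frac{\lambda}{\lambda+2}\,\big((\lambda+1)I-T\big)\big((\lambda+1)I+T\big)^{-1}.
\]
Since $T+T^T\succeq0$, this matrix has norm at most $\lambda/(\lambda+2)$, which is the stated factor.
\end{proof}

By the concavity of $\log(1+t)$, the logarithms of the factors in Proposition \ref{riley} and Theorem \ref{skew} have ratio at least $1-1/K$. For $K=\sqrt\kappa$ and fixed $\mathrm{tol}<1$, the worst-case number of steps with $C_k=I$ on the class (\ref{acc}) is therefore
\[
\big(\tfrac12+o(1)\big)\,\kappa^{1/2}\log(1/\mathrm{tol}),\qquad\kappa\to\infty.
\]

\section{Conclusions}

For symmetric positive definite systems of large order, the worst-case progress that an inner system (\ref{step}) allows is limited by its condition number alone, and scalar shifts reach this limit. The convergence factor of RA can thus be improved within this class only by solving worse conditioned systems. For the nonsymmetric matrices (\ref{acc}) and steps with $C_k=I$, no method improves the worst-case exponent of the relaxed Riley iteration by more than the factor $K/(K-1)$.

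The hard matrices have spectra that fill a segment, and their order is a power of $m\kappa/\delta$ that we have not tried to minimize. The results therefore do not conflict with the much faster convergence observed in \cite{BNR} for discretized integral equations with rapidly decaying singular values. We have not determined the exact value of $e^*$ within the factor of two in Theorem \ref{minimax}, nor whether Theorem \ref{skew} holds for general $C_k$.

\end{document}
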